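# On the Number of Relaxed Least Squares Problems Needed to Approximate the Truncated SVD Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxing (Tikhonov regularization) can imitate the truncated singular value solution of a least squares problem without computing singular values. We determine how far this idea can be carried in exact arithmetic. Assume that no singular value lies within a factor $e^\gamma$ of the threshold. For a fixed accuracy $\eta<1/2$ and $\gamma\to0$, the number of relaxed problems to be solved in the worst case is $(T(\eta)+o(1))/\gamma$. Here $T(\eta)$ is the least exponential type needed to approximate the unit step within $\eta$ outside $(-1,1)$. The lower bound holds for all adaptive randomized algorithms that access the matrix through solves and products, with a total number of vectors bounded independently of the matrix. Rutishauser's doubly relaxed problems reduce the constant by exactly the factor $2\sqrt2$. We also show that, for the error in the fitted values, the best filter with a given number of relaxed solves needs only one parameter. Finally, no repetition of Rutishauser's construction improves on a single, suitably chosen relaxation of the normal equations.

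## 0. Introduction.

All matrices and vectors are real, and $\|\cdot\|$ is the Euclidean norm. Let $A=\sum\sigma_iu_iv_i^T$ be a singular value decomposition (SVD) and let $\tau>0$ be a threshold. For an ill-conditioned problem $Ax\approx b$, Gander [9, Section 3.4] calls

$$x_\tau=\sum_i k_\tau(\sigma_i)(u_i^Tb)\,v_i,\qquad k_\tau(\sigma)=\begin{cases}1/\sigma,&\sigma\ge\tau,\\0,&\sigma<\tau,\end{cases}\tag{0.1}$$

the ideal solution. He discusses three substitutes that need no SVD. They replace $k_\tau$ by

$$\frac{\sigma}{\sigma^2+\varepsilon^2},\qquad \frac{\sigma}{\sigma^2+\varepsilon^2+\varepsilon^2/(\sigma^2+\varepsilon^2)},\qquad \frac{\sigma^3}{\sigma^4+\varepsilon^2}.\tag{0.2}$$

The first two are the relaxed and the doubly relaxed solution of Rutishauser [12]. The third comes from relaxing the normal equations. Gander regards it as intermediate between the others and suggests further research on such constructions.

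A small example shows the difficulty. Let $\tau=\varepsilon=1$ and $A=\operatorname{diag}(1.01,\,0.99)$. The ideal solution keeps the first component of $A^{-1}b$ and discards the second. The first function in (0.2) multiplies them by about $0.505$ and $0.495$, the third by $0.51$ and $0.49$. To obtain a sharp cut for every spectrum we must combine many relaxed problems, and we ask how many.

The question has also been studied under the name of principal component regression. For a relative gap $\gamma$ at the threshold, Frostig, Musco, Musco and Sidford [8] used about $\gamma^{-2}$ relaxed solves, up to logarithmic factors. Allen-Zhu and Li [1] reduced this to $\gamma^{-1}$. Both evaluate a polynomial in $(A^TA+\tau^2I)^{-1}$, and the results of Eremenko and Yuditskii [7] limit what such a polynomial can do. With varying parameters one obtains rational functions, which can be far more efficient. Indeed Jin and Sidford [10] need only a number of solves logarithmic in $1/\gamma$, using the matrices $(A^TA-\tau^2I)^2+\varepsilon^2I$. These differ from the matrices of double relaxation only in the sign of the shift.

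We show that no such saving is possible with relaxed or doubly relaxed problems, even if parameters and right hand sides are chosen adaptively and at random. In the model of Section 1, let $N_1$ be the least number of relaxed solves that gives the accuracy $\eta$, and let $N_2$ be the least number when doubly relaxed solves are also admitted. For each fixed $\eta\in(0,1/2)$ we prove

$$\lim_{\gamma\to0}\gamma N_1=T(\eta),\qquad \lim_{\gamma\to0}\gamma N_2=\frac{T(\eta)}{2\sqrt2}.\tag{0.3}$$

The second limit is attained with Gander's relaxation of the normal equations. For the error in the fitted values we also give a lower bound of order $\gamma^{-1}\ln(1/\eta)$ that needs no passage to the limit. As far as we know, the earlier lower bounds concern either one fixed operator or a filter chosen in advance.

Sections 2 and 3 contain two exact results on fixed filters. Sections 4 to 6 prove (0.3).

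## 1. Basic Definitions and Remarks.

We say that $A$ has *gap* $\gamma$ if it has no singular value in $(\tau e^{-\gamma},\tau e^{\gamma})$. We consider two requirements on an approximation $x$:

$$\tau\|x-x_\tau\|\le\eta\|b\|,\tag{E0}$$

$$\|A(x-x_\tau)\|\le\eta\|b\|.\tag{E1}$$

Throughout, $0<\eta<1/2$.

A *relaxed solve* takes $\varepsilon>0$ and vectors $c,d$. It returns the minimizer of $\|Ax-c\|^2+\varepsilon^2\|x-d\|^2$, which is

$$(A^TA+\varepsilon^2I)^{-1}(A^Tc+\varepsilon^2d).\tag{1.1}$$

A *doubly relaxed solve* takes in addition $\delta\ge0$ and does the same for $B=A^TA+\delta^2I$ in place of $A$. It returns

$$(B^2+\varepsilon^2I)^{-1}(Bc+\varepsilon^2d).\tag{1.2}$$

With $c=A^Tb$ and $d=0$, the choices $\delta=\varepsilon$ and $\delta=0$ give the second and third function in (0.2). Several right hand sides submitted together with the same parameters count as one solve.

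An *algorithm of class 1* knows $b,\tau,\gamma,\eta$ and the size of $A$. It learns about $A$ only through relaxed solves and through products of $A$ or $A^T$ with vectors. An *algorithm of class 2* may also use doubly relaxed solves. All choices, including the output, may be arbitrary measurable functions of earlier answers and of random numbers.

We do not charge for products, but the total number of vectors submitted must be bounded independently of $A$, its size, and $b$. Without such a restriction one could simply read the whole matrix.

Let $N_{\nu,j}(\gamma,\eta)$ be the least $N$ for which some algorithm of class $\nu$, using at most $N$ solves, satisfies (E$j$) with probability at least $1/2$ for every $b$ and every $A$ with gap $\gamma$. We put

$$c_1=1,\qquad c_2=2\sqrt2 .$$

Let $H(z)=0$ for $z<0$ and $H(z)=1$ for $z>0$. We define $T(\eta)$ as the infimum of the exponential types of entire functions $F$ with

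$$|F(z)-H(z)|\le\eta\qquad\text{for all real }z,\ |z|\ge1.\tag{1.3}$$

By [7], the error of best uniform approximation to $\operatorname{sgn}z$ on $|z|\ge T$ by entire functions of type one is asymptotic to $\sqrt{2/(\pi T)}\,e^{-T}$ as $T\to\infty$. Hence

$$T(\eta)=\ln(1/\eta)-\tfrac12\ln\ln(1/\eta)+O(1)\qquad(\eta\to0).$$

Our proofs do not use this formula. The standard facts on entire functions that we need can be found in [2].

By scaling we assume from now on that $\tau=1$. We write $t=\sigma^2$.

## 2. Repetition of Rutishauser's Construction.

Rutishauser passes from a system $Bx=A^Tb$ to a new one with the same right hand side, by one of the steps

$$B\to B+\alpha I,\qquad B\to B+\beta B^{-1}\qquad(\alpha,\beta>0).\tag{2.1}$$

Starting from $B(t)=t$, any finite sequence of these steps produces a function $B(t)$ and a filter $k(\sigma)=\sigma/B(\sigma^2)$. All three functions in (0.2) arise in this way. One might hope to approach $k_\tau$ by using many steps, but a single step is already best.

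**Theorem 2.1.** *Let $k$ be obtained by one or more steps (2.1) with arbitrary parameters. Put $\varepsilon^2=B(1)-1$ and $k_*(\sigma)=\sigma^3/(\sigma^4+\varepsilon^2)$. Then*

$$|k_*(\sigma)-k_\tau(\sigma)|\le|k(\sigma)-k_\tau(\sigma)|\qquad\text{for all }\sigma>0.$$

*If a step of the first kind occurs, the inequality is strict for $\sigma\ne1$.*

**Proof.** The positive functions on $(0,\infty)$ with $|tB'(t)|\le B(t)$ include $t$ and the positive constants. They are closed under sums, positive multiples and reciprocals. So every intermediate $B$ has this property, and $t/B(t)$ is nondecreasing.

Put $D(t)=t(B(t)-t)$. Initially $D=0$, and a step adds $\alpha t$ or $\beta t/B(t)$. Hence $D$ is nondecreasing, and it is strictly increasing once a step of the first kind has occurred. Now

$$k(\sigma)=\frac{\sigma^3}{\sigma^4+D(\sigma^2)},\qquad D(1)=\varepsilon^2.$$

Therefore $0\le k_*\le k$ for $\sigma<1$, and $k\le k_*\le1/\sigma$ for $\sigma\ge1$, with the stated strictness. □

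Thus, after its parameter is adjusted, the third function in (0.2) is at least as good as the other two for every $A$ and $b$. For a sharper cut we must combine the results of several solves.

## 3. The Best Parameters for a Given Number of Solves.

The recursion

$$x_0=0,\qquad x_l=(A^TA+\varepsilon_l^2I)^{-1}(\alpha_lA^Tb+x_{l-1}),\quad l=1,\dots,N,\tag{3.1}$$

uses $N$ relaxed solves. It gives $Ax_N=r(AA^T)b$, where

$$r(t)=\frac{t\,p(t)}{(t+\varepsilon_1^2)\cdots(t+\varepsilon_N^2)},\qquad\deg p\le N-1.\tag{3.2}$$

Every such $p$ is obtained by a suitable choice of the $\alpha_l$. The worst case error in (E1) is

$$e(r)=\max_S|r-\chi|,\qquad S=[0,e^{-2\gamma}]\cup[e^{2\gamma},\infty],$$

where $\chi$ is $0$ on the first interval and $1$ on the second.

Borwein [3] showed that best approximations to $e^{-x}$ with real poles have a single repeated pole. The same phenomenon occurs here.

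**Theorem 3.1.** *For every $N\ge1$ and $\gamma>0$, the minimum of $e(r)$ over all functions (3.2) is attained, and every minimizer has only one distinct pole. It can therefore be realized with $\varepsilon_1=\dots=\varepsilon_N$, that is, with one factorization.*

**Proof.** The functions (3.2) form the set $\mathcal F$ of real rational functions of degree at most $N$ that have all poles in $(-\infty,0)$ and vanish at $0$. Let $\mathcal F'$ be the corresponding set with degree at most $N-1$ and no condition at $0$.

(a) If $r\in\mathcal F'$ and $\delta>0$, then $rt/(t+\delta)\in\mathcal F$, and its error is at most $e(r)+O(\delta)$. So the infima over $\mathcal F$ and over $\mathcal F\cup\mathcal F'$ agree.

Take a minimizing sequence in $\mathcal F$, normalize the coefficients of the denominators, and pass to a subsequence in which numerators and denominators converge. The limit $r$ is bounded on $S$, and its error does not exceed the infimum. If the limiting denominator does not vanish at $0$, then $r\in\mathcal F$. Otherwise a factor $t$ cancels and $r\in\mathcal F'$.

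Thus a minimizer exists in $\mathcal F\cup\mathcal F'$. Let $r$ be any such minimizer and put $e=e(r)>0$. Since $t/(t+1)$ has error less than $1/2$, the function $r$ is not constant.

(b) Let $r$ have degree $d$ and $k$ distinct poles. We use the variable $u=1/(t-t_*)$, where $t_*<0$ is not a pole. Then $[0,\infty]$ becomes a bounded interval, and

$$r=p/q,\qquad q=\prod_{l=1}^k(u-u_l)^{m_l},\qquad\deg p\le\deg q=d.$$

Put $q_0=\prod(u-u_l)$. Varying $p$ and the $u_l$ gives the first order changes

$$\frac1q\Big(\dot p+p\sum_l\frac{a_l}{u-u_l}\Big),\qquad\deg\dot p\le d.$$

Since $p(u_l)\ne0$, these form a space of dimension $d+k+1$. It is therefore the whole space

$$\{P/(qq_0):\deg P\le d+k\}.\tag{3.3}$$

Suppose $r(0)\ne0$. Then $r\in\mathcal F'$ and all these variations are allowed. The error $r-\chi$ must take the values $\pm e$ alternately at $d+k+2$ or more points. Otherwise some member of (3.3) would have the opposite sign at every extremal point, and $e$ could be decreased. At most four of these points are endpoints of $S$.

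Suppose $r(0)=0$. Then the members of (3.3) that vanish at $t=0$ are allowed, since a second order violation of $r(0)=0$ is removed by subtracting a constant. We obtain at least $d+k+1$ alternation points, of which at most three are endpoints.

In both cases $dr/du$ has at least $d+k-2$ zeros interior to $S$. But $dr/du=P_1/(qq_0)$ with $\deg P_1\le d+k-2$, because $dr/du=O(u^{-2})$ at infinity. So these are all the zeros, and $u=\infty$ is not a critical point. Apart from multiple poles, all critical points of $r$ on the Riemann sphere are therefore interior to $S$. In particular all finite critical values are real.

(c) Assume $k\ge2$. Between two consecutive poles on the negative $t$-axis there is no critical point, so $r$ maps this interval monotonically onto $\mathbb R$. The inverse function is analytic near $\mathbb R$. It continues meromorphically to both open half planes, since they are simply connected and contain no critical values.

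We obtain a meromorphic function $\varphi$ on $\mathbb C$ with $r(\varphi(w))=w$. It is injective, hence a Möbius transformation. This gives $d=1$, which contradicts $k\ge2$. Therefore $k=1$.

(d) It remains to exclude $r(0)\ne0$. In that case (b) shows that there are exactly $d+k+2$ extremal points, that $t=0$ is one of them, and that $r'(0)\neq0$. Hence $|r(t)|\le e-ct$ on some interval $[0,t_0]$, with $c>0$.

By interpolation choose $h$ in (3.3) so that $h-r/t$ and $r-\chi$ have opposite signs at the other $d+k+1$ extremal points. Take $r_\delta=r+\delta h+O(\delta^2)$ in $\mathcal F'$, and put $\tilde r=r_\delta t/(t+\delta)\in\mathcal F$.

On $S\cap[t_0,\infty]$ we have $\tilde r=r+\delta(h-r/t)+O(\delta^2)$, so the error there is less than $e$ for small $\delta>0$. On $[0,t_0]$,

$$|\tilde r(t)|\le(e-ct+C\delta)\frac t{t+\delta}<e,$$

because $t(C\delta-ct)\le C^2\delta^2/(4c)<e\delta$. This contradicts minimality. □

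## 4. Reduction of an Algorithm to a Rational Function.

Theorem 3.1 concerns filters chosen in advance. An algorithm may adapt its parameters to the spectrum and use right hand sides unrelated to $b$. We therefore need one distribution of the spectrum that is difficult for all choices of parameters at once.

For products with one fixed matrix, reductions of general algorithms to Krylov methods go back to Nemirovsky [11]. Randomized versions are found in [5] and [6]. Shamir [13] realizes a difficult measure by eigenvalues of high multiplicity. Lemma 4.2 adapts these ideas to solves with varying parameters.

Our examples will be symmetric and indefinite, so we now let $\sigma$ run over the whole real axis. Put

$$E_\gamma=\{\sigma\in\mathbb R:\ |\sigma|\le e^{-\gamma}\text{ or }|\sigma|\ge e^\gamma\},\qquad\psi_j(\sigma)=\begin{cases}\sigma^{j-1},&|\sigma|>1,\\0,&|\sigma|<1.\end{cases}$$

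A symmetric $A$ with eigenvalues in $E_\gamma$ has gap $\gamma$, and $A^jx_\tau=\psi_j(A)b$ for $j=0,1$.

Let $\mathcal R_\nu(N)$ be the set of functions $p/q$, where $p$ is any real polynomial and $q$ is a product of at most $N$ factors

$$\begin{aligned}&\sigma^2+\varepsilon^2,&&\varepsilon>0,&&\text{if }\nu=1,\\&(\sigma^2+\delta^2)^2+\varepsilon^2,&&(\delta,\varepsilon)\ne(0,0),&&\text{if }\nu=2.\end{aligned}\tag{4.1}$$

A factor of the first kind divides one of the second kind. Since $q$ is even, $\mathcal R_\nu(N)$ contains the even and odd parts of its members.

We call a probability measure $\mu$ on $E_\gamma$ *admissible* if it is symmetric, has no atom at $0$, and dominates a positive multiple of $d\sigma/(1+\sigma^2)$ on $E_\gamma$. The norm in $L^2(\mu)$ is denoted by $\|\cdot\|_\mu$. For admissible $\mu$, a rational function of finite norm has no pole at $0$ or $\infty$.

**Lemma 4.1.** *Let $\mu$ be admissible and $\|r-\psi_j\|_\mu>\eta'$ for all $r\in\mathcal R_\nu(N)$. For every $D$ there is a finitely supported probability measure $\mu'$ on $E_\gamma$, with rational weights, such that $\|r-\psi_j\|_{\mu'}>\eta'$ for all $r=p/q\in\mathcal R_\nu(N)$ with $\deg p\le D$.*

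**Proof.** Let $\mu_n$ be finitely supported probability measures on $E_\gamma$ with rational weights that converge weakly to $\mu$. Assume that for each $n$ some $r_n=p_n/q_n$ of the stated kind has $\|r_n-\psi_j\|_{\mu_n}\le\eta'$. Normalize the joint coefficient vector of $(p_n,q_n)$ to length one and pass to a limit $(p,q)\ne(0,0)$.

On every bounded set, the integral of $(p_n-\psi_jq_n)^2$ with respect to $\mu_n$ is at most $\eta'^2\sup q_n^2$. If $q=0$, it follows that $p$ vanishes on the support of $\mu$, which is impossible.

Every limit of normalized factors (4.1) is a multiple of a factor of the same kind, of a power of $\sigma$, or of $1$. So $q$ has no real zero except possibly $0$, and $r_n\to r=p/q$ locally uniformly on $\mathbb R\setminus\{0\}$. Weak convergence gives $\|r-\psi_j\|_\mu\le\eta'$. Then $r$ has no pole at $0$ and belongs to $\mathcal R_\nu(N)$, a contradiction. □

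**Lemma 4.2.** *Let $\mu'$ be a probability measure with rational weights $w_k>0$ at finitely many points $\lambda_k\in E_\gamma$. Let $\Lambda$ be the diagonal matrix of order $n$ in which $\lambda_k$ occurs $w_kn$ times. Let $A=U\Lambda U^T$ with $U$ uniformly distributed on the orthogonal group, and let $b$ be a fixed unit vector.*

*Consider an algorithm of class $\nu$ with at most $N$ solves and $M$ products, and let $0<\theta<1$. With probability tending to $1$ as $n\to\infty$, its output satisfies*

$$\|A^j(x-x_\tau)\|\ge\theta\,\|r-\psi_j\|_{\mu'}$$

*for some $r=p/q\in\mathcal R_\nu(N)$ with $\deg p\le\deg q+M+1$.*

**Proof.** Fix the random numbers of the algorithm. Regard $b$ as the first vector submitted and the output $x$ as the last. Let $V$ be the span of all vectors submitted or returned so far. Its dimension is at most some $s$ independent of $n$.

When a submitted vector is not in $V$, let $h$ be its normalized component orthogonal to $V$, and call $U^Th$ a *new direction*. The new directions are $g_0=U^Tb,\,g_1,\,g_2,\dots$.

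By induction from (1.1) and (1.2), every vector in $U^TV$ has the form

$$\sum_i(p_i/q)(\Lambda)\,g_i.\tag{4.2}$$

Here $q$ is the product of the factors (4.1) of the solves made so far, and $\deg p_i-\deg q$ is at most the number of products made so far.

Let the history consist of the vectors spanning $V$ together with their images under $U^T$. Each operation evaluates $U^T$ at vectors determined by the history, applies functions of $\Lambda$, and evaluates $U$ at the results. Each evaluation conditions the uniform distribution on the image or preimage of one more vector. So, given the history, the restriction of $U^T$ to $V^\perp$ remains uniformly distributed among the isometries onto $(U^TV)^\perp$. In particular, each new direction is conditionally uniform on the unit sphere of a subspace of codimension at most $s$.

Let $\Pi_k$ be the projector onto the $k$-th eigenspace of $\Lambda$. For $l<i$, the conditional mean of $(g_i^T\Pi_kg_l)^2$ is at most $1/(n-s)$. The quantity $g_i^T\Pi_kg_i$ has conditional mean $w_k+O(s/n)$ and variance at most $2/(n-s)$. By Chebyshev's inequality, with probability tending to $1$, the matrix $(g_i^T\Pi_kg_l)_{i,l}$ has smallest eigenvalue at least $\theta^2w_k$ for every $k$.

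In that event we have, for all functions $f_i$ simultaneously,

$$\Big\|\sum_if_i(\Lambda)g_i\Big\|^2=\sum_k\Big\|\sum_if_i(\lambda_k)\Pi_kg_i\Big\|^2\ge\theta^2\sum_kw_kf_0(\lambda_k)^2.$$

By (4.2), the vector $U^TA^j(x-x_\tau)$ is such a sum with $f_0=\sigma^jp_0/q-\psi_j$. None of the estimates depends on the random numbers that we fixed. □

**Corollary 4.1.** *If $\mu$ is admissible, $\eta'>\eta$, and $\|r-\psi_j\|_\mu>\eta'$ for all $r\in\mathcal R_\nu(N)$, then $N_{\nu,j}(\gamma,\eta)>N$.*

**Proof.** Given an algorithm with at most $N$ solves and $M$ products, apply the lemmas with $D=4N+M+1$ and $\theta=\eta/\eta'$. Its probability of success, averaged over $U$, tends to $0$. For some $A$ it is therefore less than $1/2$. □

## 5. The Lower Bounds.

### 5.1 A Bound for Every Gap and Accuracy.

**Theorem 5.1.** *For $\nu=1,2$ and all $\gamma>0$,*

$$N_{\nu,1}(\gamma,\eta)\ge\frac1{4c_\nu\gamma}\ln\frac1{6\eta}.$$

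**Proof.** Put $y=(\sigma^2-1)/(\sigma^2+1)$, $v=y^2$ and $a=\tanh\gamma$. Then $E_\gamma\cup\{\infty\}$ corresponds to $a^2\le v\le1$. On $E_\gamma$ let

$$d\mu=\frac{a\,d\sigma}{\pi(1+\sigma^2)\,|y|\sqrt{y^2-a^2}}.$$

Its image in the variable $v$ is $a\,dv/(\pi v\sqrt{(v-a^2)(1-v)})$. This is the harmonic measure at $v=0$ of $\Omega=\overline{\mathbb C}\setminus[a^2,1]$. So $\mu$ is admissible. It is also invariant under $\sigma\to1/\sigma$, which changes the sign of $y$.

Let $r\in\mathcal R_\nu(N)$ satisfy $\|r-\psi_1\|_\mu\le\eta'<1/2$. Passing to the even part does not increase the error. We may then regard $r$ as a rational function of $y$ with at most $\nu N$ poles $y_l$. Since the poles in $t$ have nonpositive real part, $1\le|y_l|\le\infty$. For $\nu=1$ the $y_l$ are real or infinite.

The odd function $R(y)=r(y)-r(-y)$ satisfies $\|R-\operatorname{sgn}y\|_\mu\le2\eta'$. Hence $h=1-R^2$ is a rational function of $v$ with

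$$h(0)=1,\qquad\int|h|\,d\mu\le2\eta'(2+2\eta')\le6\eta'.$$

Its poles are among the $y_l^2$, each taken twice. Let $g$ be the Green function of $\Omega$. Then $\ln|h|-2\sum g(\cdot,y_l^2)$ is subharmonic in $\Omega$. Evaluating at $0$ and using Jensen's inequality, we get

$$2\sum_lg(0,y_l^2)\ge\ln\frac1{6\eta'}.\tag{5.1}$$

With $w=1/y_l^2$, the formula for the Green function of an interval gives

$$\cosh g(0,y_l^2)=\frac{|w-1|+|w-a^{-2}|}{a^{-2}-1}.$$

For $\nu=1$ we have $0\le w\le1$, and the right side is at most $\cosh2\gamma$. For $\nu=2$ we have $|w|\le1$, and it is at most $2\cosh2\gamma-1\le\cosh(2\sqrt2\,\gamma)$. So the left side of (5.1) is at most $4c_\nu\gamma N$.

If $N$ is smaller than the asserted bound, (5.1) is therefore impossible for $\eta'$ slightly larger than $\eta$. Corollary 4.1 now applies. □

The matrices in this proof may have a large norm. If products are counted too, this can be avoided.

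**Corollary 5.1.** *Let $\kappa>e^\gamma$, and define $\tilde\gamma$ by $e^{2\tilde\gamma}=e^{2\gamma}(\kappa^2-1)/(\kappa^2-e^{2\gamma})$. Suppose that an algorithm of class 1 with at most $N$ solves and $M$ products satisfies (E1) with probability at least $1/2$ for all $b$ and all $A$ with gap $\gamma$ and $\|A\|\le\kappa$. Then*

$$N+\frac{M+1}2\ge\frac1{4\tilde\gamma}\ln\frac1{6\eta}.$$

**Proof.** Substitute $\tilde\sigma^2=\sigma^2(\kappa^2-1)/(\kappa^2-\sigma^2)$. Since $\ln\tilde\sigma^2$ is an increasing convex function of $\ln\sigma^2$ that vanishes at $0$, the set $E_{\tilde\gamma}$ corresponds to a subset of $E_\gamma\cap(-\kappa,\kappa)$.

Negative or infinite values of $\sigma^2$ give negative values of $\tilde\sigma^2$. So the even part of the function $r$ in Lemma 4.2, expressed in $\tilde\sigma$, belongs to $\mathcal R_1(N')$ with $N'=N+\lfloor(M+1)/2\rfloor$. Its numerator has degree at most $2N'$.

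If the inequality fails, the proof of Theorem 5.1 and Lemma 4.1 supply a finitely supported measure on $E_{\tilde\gamma}$ for which all such functions have error greater than some $\eta'>\eta$. We carry it back to $\sigma$, make it symmetric, and apply Lemma 4.2. □

For fixed $\kappa$ and $\gamma\to0$ we have $\tilde\gamma\sim\gamma\kappa^2/(\kappa^2-1)$, so the order of the bound is unchanged.

### 5.2 The Sharp Constant.

We now magnify a neighborhood of the threshold. The sum in the next lemma is the factor that appears in Bernstein's inequality for rational functions [4, Chapter 7]. It will become the exponential type of a limit function.

**Lemma 5.1.** *The zeros $\zeta$ of one factor (4.1) in the upper half plane satisfy*

$$|\zeta-1|\ge\frac1{\sqrt2},\qquad\sum_\zeta\frac{2\operatorname{Im}\zeta}{|\zeta-1|^2}\le c_\nu.$$

**Proof.** For $\nu=1$ the zero is $i\varepsilon$, and the sum is $2\varepsilon/(1+\varepsilon^2)\le1$.

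For $\nu=2$ the zeros are $\rho e^{i\alpha}$ and $-\rho e^{-i\alpha}$ with $\pi/4\le\alpha\le\pi/2$. This gives the first inequality. With $u=(\rho+1/\rho)/2\ge1$, the sum is

$$\frac{2u\sin\alpha}{u^2-\cos^2\alpha}\le\frac2{\sin\alpha}\le2\sqrt2.\qquad\square$$

For $\nu=2$ the value $c_2$ is reached only when $\delta=0$ and $\varepsilon=1$. This is again the relaxation of the normal equations.

Let $d\omega=dz/(\pi(1+z^2))$, and let $\omega_\gamma$ be its image under $\sigma=1+\gamma z$. For fixed $T>0$ let $\mathcal K(C)$ be the set of entire functions, real on the real axis, with

$$|F(z)|\le C(1+|z|)\,e^{T|\operatorname{Im}z|}.$$

This set is convex, and it is compact for locally uniform convergence.

**Lemma 5.2.** *There is a constant $C$, depending only on $T$, with the following property. Let $\gamma_n\to0$ and $c_\nu\gamma_nN_n\le T$. Let $r_n\in\mathcal R_\nu(N_n)$ be even or odd, with*

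$$\int_{E_{\gamma_n}}r_n^2\,d\omega_{\gamma_n}\le1.$$

*Then a subsequence of $F_n(z)=r_n(1+\gamma_nz)$ converges locally uniformly in $\mathbb C$ to a member of $\mathcal K(C)$.*

**Proof.** The function $F_n$ has no pole on the real axis or at infinity. Put $m_n^2=\int_{\mathbb R}F_n^2\,d\omega$, and assume first that $m_n\le1$.

Let $z_l$ be the poles of $F_n$ in the upper half plane, and put $\Theta_n(z)=\prod(z-z_l)/(z-\bar z_l)$. By Lemma 5.1,

$$|z_l|\ge\frac1{\sqrt2\,\gamma_n},\qquad\sum_l\frac{2\operatorname{Im}z_l}{|z_l|^2}\le T.$$

For $y=\operatorname{Im}z>0$ we therefore have, uniformly on bounded sets,

$$-\ln|\Theta_n(z)|=\frac12\sum_l\ln\Big(1+\frac{4y\operatorname{Im}z_l}{|z-z_l|^2}\Big)\le(T+o(1))\,y.$$

The function $f=F_n\Theta_n/(z+i)$ belongs to the Hardy space $H^2$ of the upper half plane, and $\int_{\mathbb R}|f|^2\le\pi$. Cauchy's formula gives $|f(z)|^2\le1/(4y)$. Using also reflection in the real axis, we obtain on bounded sets

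$$|F_n(z)|\le(1+|z|)\,|y|^{-1/2}e^{(T+o(1))|y|}.$$

The singularity $|y|^{-1/2}$ is integrable, so the mean value property on discs of radius one removes it. By Montel's theorem a subsequence converges to a member of $\mathcal K(C_0)$, where $C_0$ depends only on $T$.

In the remaining case we may assume $m_n>1$ and, by the first part, $F_n/m_n\to F\in\mathcal K(C_0)$. It suffices to bound $\limsup m_n$ in terms of $T$.

Since $r_n^2$ is even, the gap of $E_{\gamma_n}$ at $-1$ contributes no more to $m_n^2$ than the gap at $+1$. Thus

$$1\le m_n^{-2}+2\int_{-1}^1F^2\,d\omega+o(1).$$

If the integral is less than $1/4$, then $\limsup m_n^2\le2$. Otherwise $F$ lies in the compact subset of $\mathcal K(C_0)$ on which this integral is at least $1/4$. On that subset $\int_2^3F^2\,d\omega$ has a minimum $c$, which is positive by the identity theorem. Since $\int_2^3F_n^2\,d\omega\le1$ for large $n$, we get $\limsup m_n^2\le1/c$. □

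**Theorem 5.2.** *For $\nu=1,2$, $j=0,1$ and fixed $\eta$,*

$$\liminf_{\gamma\to0}\gamma N_{\nu,j}(\gamma,\eta)\ge T(\eta)/c_\nu.$$

**Proof.** Let $0<T<T(\eta)$.

(a) There is $\eta''\in(\eta,1/2)$ such that no function of type at most $T$ satisfies (1.3) with $\eta''$ in place of $\eta$.

Otherwise take such functions $F_n$ with error bounds decreasing to $\eta$. By the Phragmén–Lindelöf theorem, $|F_n(z)|\le m_ne^{T|\operatorname{Im}z|}$, where now $m_n=\sup_{\mathbb R}|F_n|$. If $m_n$ were unbounded, a limit of $F_n/m_n$ would vanish for real $|z|\ge1$ and have modulus one somewhere in $[-1,1]$, which is impossible. So a subsequence of $F_n$ converges to a function of type at most $T$ satisfying (1.3). This contradicts $T<T(\eta)$.

(b) Choose $\eta'\in(\eta,\eta'')$ and put

$$\beta=1-(\eta'/\eta'')^2,\qquad\mathcal K=\mathcal K\big((1+\beta^{-1/2})C\big),$$

with $C$ from Lemma 5.2. By (a), each $F\in\mathcal K$ has $|F(z)-H(z)|>\eta''$ at some real $z$ with $|z|>1$. By compactness a finite set $Z$ of such points serves all $F\in\mathcal K$.

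For probability measures $\rho$ on $Z$, the integral $\int(F-H)^2d\rho$ is convex in $F$ and linear in $\rho$. The minimax theorem gives one $\rho$ with

$$\int(F-H)^2\,d\rho>\eta''^2\qquad\text{for all }F\in\mathcal K.\tag{5.2}$$

(c) Let $\rho_\gamma$ be the image of $\rho$ under $\sigma=1+\gamma z$. For small $\gamma$ it is supported in $E_\gamma\setminus\{0\}$. Let $\mu_\gamma$ be the average of

$$(1-\beta)\rho_\gamma+\beta\,\frac{\omega_\gamma|_{E_\gamma}}{\omega_\gamma(E_\gamma)}\tag{5.3}$$

and its reflection in $0$. This measure is admissible. We claim that, for all small $\gamma$ and $N=\lfloor T/(c_\nu\gamma)\rfloor$, every $r\in\mathcal R_\nu(N)$ has $\|r-\psi_j\|_{\mu_\gamma}>\eta'$.

Assume that functions $r_n$ violate the claim for a sequence $\gamma_n\to0$. We may take $r_n$ with the parity of $\psi_j$. Its error is then the same for $\mu_{\gamma_n}$ as for the measure (5.3).

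Since $|\psi_j|\le1$, the second term of (5.3) gives

$$\int_{E_{\gamma_n}}r_n^2\,d\omega_{\gamma_n}\le(1+\beta^{-1/2})^2.$$

By Lemma 5.2, a subsequence of $r_n(1+\gamma_nz)$ converges to some $F\in\mathcal K$. Moreover $\psi_j(1+\gamma_nz)\to H(z)$ on $Z$. The first term of (5.3) now gives

$$(1-\beta)\int(F-H)^2\,d\rho\le\eta'^2,$$

which contradicts (5.2).

This proves the claim. By Corollary 4.1, $N_{\nu,j}(\gamma,\eta)>T/(c_\nu\gamma)$ for small $\gamma$. Finally let $T$ increase to $T(\eta)$. □

## 6. Algorithms That Attain the Bound.

For class 1 we use a polynomial in one relaxed solve, as in [8] and [1]. For class 2 we use a change of variable that leaves the filter free to grow on the negative $t$-axis. We first construct polynomials of the required degree.

**Lemma 6.1.** *Let $T>T(\eta)$. There are constants $L<2\eta$ and $C$ such that, for all small $a>0$, some odd polynomial $P$ of degree at most $T/a$ satisfies $|P|\le C$ on $[-1,1]$ and*

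$$|P(y)-1|\le\min(L,\,Ca^4/y^4)+Ca^4\qquad(a\le y\le1).\tag{6.1}$$

**Proof.** Take $F$ of type $T_0<T$ satisfying (1.3). We may assume that it is real on the real axis. Then $G_1(z)=F(z)-F(-z)$ is odd and nonconstant, and $|G_1-1|\le2\eta$ for $z\ge1$.

Choose $h>0$ with $(1+h)T_0<T$, and put

$$G_2(z)=\frac1{2h}\int_{-h}^hG_1\big((1+h)z+s\big)\,ds.$$

This function is odd and has type less than $T$. Since $G_1$ is constant on no interval, $|G_2(z)-1|<2\eta$ at every $z\ge1$.

Next we make the error decay. Write $\operatorname{sinc}z=(\sin z)/z$. Let $G_0(z)$ be the multiple of $\int_0^z\operatorname{sinc}^6(Ts/7)\,ds$ that tends to $1$ as $z\to+\infty$. Choose $z_0\ge1$ with $|G_0-1|\le\eta$ on $[z_0,\infty)$. Put

$$G=WG_2+(1-W)G_0,\qquad W(z)=\operatorname{sinc}^4(\delta z).$$

For small $\delta>0$, the odd function $G$ has type at most $T$, and $|G-1|<2\eta$ on $[1,z_0]$. The same inequality holds on $[z_0,\infty)$ by convexity. Also $G(z)-1=O(z^{-4})$ as $z\to+\infty$. Hence

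$$L=\max_{z\ge1}|G(z)-1|<2\eta.$$

Now put $f=G-\operatorname{sgn}$ and

$$\Phi(\vartheta)=\operatorname{sgn}\sin\vartheta+\sum_{l\in\mathbb Z}(-1)^lf\Big(\frac{\vartheta-l\pi}a\Big).$$

The jumps cancel, so $\Phi$ is continuous. It is odd, it is bounded independently of $a\le1$, and $\Phi(\vartheta+\pi)=-\Phi(\vartheta)$. For odd $k$, its $k$-th Fourier coefficient is

$$\frac2{\pi ik}+\frac a\pi\hat f(ka),\qquad\hat f(\xi)=\int f(z)e^{-i\xi z}\,dz.$$

By the Paley–Wiener–Schwartz theorem, the Fourier transform of $G$ is supported in $[-T,T]$. So $\hat f(\xi)=-2/(i\xi)$ for $|\xi|>T$, and the coefficient vanishes for $|k|>T/a$.

Thus $\Phi(\vartheta)=P(\sin\vartheta)$ with an odd polynomial $P$ of degree at most $T/a$. On $[0,\pi/2]$ the terms with $l\ne0$ add up to $O(a^4)$. Since $\vartheta\ge\sin\vartheta$, (6.1) follows. □

**Theorem 6.1.** *Let $T>T(\eta)$. For small $\gamma$ there is a deterministic algorithm of class $\nu$ that satisfies both (E0) and (E1), for all $b$ and all $A$ with gap $\gamma$, with at most $(T+o(1))/(c_\nu\gamma)$ solves and one product. All solves have the same parameters: $\varepsilon=\tau$ for $\nu=1$, and $\delta=0$, $\varepsilon=\tau^2$ for $\nu=2$.*

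**Proof.** For $\nu=1$ put

$$y=\frac{t-1}{t+1},\qquad a=y(e^{2\gamma})\sim\gamma,\qquad R=P,$$

with $P$ from Lemma 6.1. As a function of $t$, $R$ has the denominator $(t+1)^N$ with $N\le T/a$.

For $\nu=2$ put

$$y=\frac{t-1}{\sqrt{t^2+1}},\qquad a=y(e^{2\gamma})\sim\sqrt2\,\gamma,\qquad R(y)=\sqrt{2-y^2}\,Q(y)P(y).$$

Here $Q$ is an even Taylor polynomial of $(2-y^2)^{-1/2}$, of degree $O(\ln(1/a))$, with error $O(a^4)$ on $[-1,1]$. We have

$$\sqrt{2-y^2}\;y^{2i+1}=\frac{(t+1)(t-1)^{2i+1}}{(t^2+1)^{i+1}}.$$

So $R$ is rational in $t$, with denominator $(t^2+1)^N$ and $N\le T/(2a)+O(\ln(1/a))$.

In both cases $y$ increases from $-1$ to $1$ on $[0,\infty]$, and $y(1/t)=-y(t)$. The function $R$ is odd in $y$ and satisfies (6.1) with a larger $C$. In particular $R(1)=1+O(a^4)$. Put

$$r=\frac12\Big(1+\frac{R(y)}{R(1)}\Big).$$

Then $r$ vanishes at $t=0$, and $|r-\chi|\le L/2+O(a^4)<\eta$ on the set $S$ of Section 3. Hence the vector $x$ with the filter $k(\sigma)=r(\sigma^2)/\sigma$ satisfies (E1).

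For (E0) we need $|r-\chi|\le\eta\sigma$. Fix $\sigma_0<1$ with $L/2<\eta\sigma_0$. For $\sigma\ge\sigma_0$ the inequality follows from the preceding bound.

For $\sigma\le\sigma_0$, (6.1) gives $|r|=O(a^4)$. Markov's inequality, applied to $P$ or $QP$, gives $|R'|=O(a^{-2})$. Since $1+y=O(\sigma^2)$, we also have $|r|=O(\sigma^2/a^2)$. The geometric mean of these two bounds is $O(a\sigma)$, which is at most $\eta\sigma$ for small $\gamma$.

It remains to compute $x$. For $\nu=1$ we use (3.1). For $\nu=2$ we expand

$$\frac{r(t)}t=\sum_{l=1}^N\frac{\alpha_lt+\beta_l}{(t^2+1)^{N+1-l}}.$$

With $B=A^TA$, $g=A^Tb$ and $x_0=0$, the $N$ doubly relaxed solves

$$x_l=(B^2+I)^{-1}(\alpha_lBg+\beta_lg+x_{l-1})$$

give $x_N=x$. □

Theorems 5.2 and 6.1 together give the result announced in the introduction.

**Corollary 6.1.** *For fixed $\eta\in(0,1/2)$ and $j=0,1$,*

$$\lim_{\gamma\to0}\gamma N_{1,j}(\gamma,\eta)=T(\eta),\qquad\lim_{\gamma\to0}\gamma N_{2,j}(\gamma,\eta)=\frac{T(\eta)}{2\sqrt2}.$$

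**Remark.** The recursions above serve to count solves in exact arithmetic. We make no claim about their behavior under rounding. A stable way to evaluate polynomial filters with inexact solves is given in [1].
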